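# Radial velocities and the minimum value function in problems of Lagrange

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar obtained optimal arcs on intervals of any length by bounding a double recession of the convexified Hamiltonian. In the autonomous case, this forces the recession function of the convexified Lagrangian to be infinite whenever $|v|/|x|$ is large. We show that only the radial velocities $v=\lambda x$ need be examined, and that their cost need only exceed every nondecreasing function with a finite logarithmic integral, for some arbitrarily large $|\lambda|$. The Lagrangian is assumed to be convex in $v$ and to have affine minorants of every slope in $v$, with linear parts independent of time. The rate is best possible in every dimension.

For autonomous, jointly convex Lagrangians satisfying one further condition, which is automatic in dimension one, the same test on the faces of a cone characterizes Rockafellar's growth conditions of finite order. A global existence theorem for differential inclusions with convex graph is also obtained.

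## 1. Statement of main results

Let $L:[a,b]\times R^n\times R^n\to(-\infty,+\infty]$. For $[t_0,t_1]\subset[a,b]$, put

$$F(t_0,t_1,c_0,c_1)=\inf\Big\{\int_{t_0}^{t_1}L(t,x,\dot x)\,dt\ \Big|\ x(t_0)=c_0,\ x(t_1)=c_1\Big\},\tag{1.1}$$

where arcs are absolutely continuous. We keep the standing assumptions of Rockafellar [7]. Thus $L$ is Lebesgue $\times$ Borel measurable, $L(t,\cdot,\cdot)$ is lower semicontinuous and not identically $+\infty$, and along some arc on $[a,b]$ the integrand has a summable majorant. We also assume throughout that $L$ is convex in $v$.

Let $H(t,x,p)=\sup_v\{p\cdot v-L(t,x,v)\}$, and let $H_0$ be its least majorant that is concave and upper semicontinuous in $x$. The *boundedness condition* on $H_0$ asks that $\sup_{|x|\le r}H_0(t,x,p)$ have a real-valued summable majorant for each $r$ and $p$. A function $f(c_0,c_1)$ satisfies the *growth condition* $(G_r)$, $0<r\le+\infty$, if it majorizes both

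$$\gamma(|c_1-A_0c_0|-a_0\cdot c_0)+b_0\cdot c_0\quad\text{and}\quad\gamma(|c_0-A_1c_1|-a_1\cdot c_1)+b_1\cdot c_1 .\tag{1.2}$$

Here the $A_i$ are nonsingular matrices, the $a_i,b_i$ are vectors, and $\gamma$ is convex, nondecreasing and bounded below, with $\liminf_{s\to+\infty}\gamma(s)/s\ge r$.

Theorem 1 of [7] derives existence and $(G_r)$, for finite $r$, from the boundedness condition on $H_0$, but only on short intervals. Theorem 2 of [7] reaches all intervals by also bounding a function $H_1$, the recession of $H_0$ first in $x$ and then in $p$. The second recession discards all information about rates of growth, and the bound is imposed in every direction. We ask which directions and which rates actually matter.

Let $E$ be the convex set of pairs $(p,w)\in R^n\times R^n$ for which there is a real-valued summable $\beta$ with

$$L(t,x,v)\ge p\cdot v+w\cdot x-\beta(t)\quad\text{for all }(t,x,v).\tag{1.3}$$

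Our basic hypothesis is

**(A)** *For every $p\in R^n$ there is a $w$ with $(p,w)\in E$.*

It implies the boundedness condition on $H_0$, since $H_0(t,x,p)\le\beta(t)-w\cdot x$. Define

$$\ell(x,v)=\sup\{w\cdot x+p\cdot v\mid (p,w)\in E\},\qquad R(\lambda)=\min_{|x|=1}\ell(x,\lambda x).\tag{1.4}$$

Suppose for a moment that $L$ is independent of $t$. Then (A) says exactly that $H_0$ is nowhere $+\infty$, and $\ell$ is the recession function of the closed convex hull of $L$. By [7, Lemma 5], the hypothesis on $H_1$ yields an $\alpha$ such that

$$\ell(x,v)=+\infty\quad\text{whenever }|v|>\alpha|x|.\tag{1.5}$$

In particular, it makes $R(\lambda)=+\infty$ for all large $|\lambda|$.

Call a nondecreasing function $\omega:[0,\infty)\to[1,\infty)$ a *weight* if

$$\int_1^\infty\frac{\log\omega(\lambda)}{\lambda^2}\,d\lambda<+\infty .\tag{1.6}$$

Sums and products of weights are weights, as are $1+\lambda$ and $\omega(c\lambda+c')$ for $c,c'\ge0$. A function $\varphi$ is *rapid at* $+\infty$ if no weight majorizes it for all large $\lambda$. It is *rapid at* $-\infty$ if $\varphi(-\lambda)$ is rapid at $+\infty$.

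For example, $\exp(\lambda/\log\lambda)$ is rapid at $+\infty$, while $\exp(\lambda/\log^2\lambda)$ is not. Weights satisfy $\log\omega(\lambda)=o(\lambda)$. Hence it suffices that $\varphi(\lambda_k)\ge e^{\epsilon\lambda_k}$, with $\epsilon>0$, along a single sequence $\lambda_k\to+\infty$.

**Theorem 1.** *Assume* (A). *If $R$ is rapid at $+\infty$ or at $-\infty$, then:*

(a) *$F$ is nowhere $-\infty$, and the infimum (1.1) is attained whenever it is finite;*

(b) *$F$ is lower semicontinuous in $(t_0,t_1,c_0,c_1)$.*

*If $R$ is rapid at both $+\infty$ and $-\infty$, then also:*

(c) *$F(t_0,t_1,\cdot,\cdot)$ satisfies $(G_r)$ for every finite $r$ and all $t_0<t_1$.*

Beyond (A), nothing is required of the nonradial velocities, although arcs are free to use them. The proof also gives the following result, in which no Lagrangian appears.

**Corollary.** *Let $E\subset R^n\times R^n$ be any convex set with property* (A). *Let $\rho(\lambda)\in[0,+\infty]$ be the radius of the largest open ball about $0$ contained in $\{\lambda p-w\mid(p,w)\in E\}$. If $\rho$ is rapid at $+\infty$, then the inclusion $(p(t),\dot p(t))\in E$ has a locally Lipschitz solution on $[0,\infty)$ from every initial point.*

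This is a range condition in the spirit of Hille and Yosida. However, it places no bound on the size of the solutions $p$ of $\lambda p-w=q$.

To state a necessary and sufficient condition, introduce the convex cone

$$X=\{x\mid \ell(x,v)<+\infty\text{ for some }v\}$$

and the hypothesis

**(S)** *There are $\mu\in R$ and $C\ge0$ with $\ell(x,\mu x)\le C|x|$ for all $x\in X$.*

When $\mu=0$, this says that one can stand still at linear cost. Under (S) the cone $X$ is closed, because $\ell$ is lower semicontinuous. Its smallest face is $U=X\cap(-X)$. For every other face $\Phi$, including $X$ itself if $X\ne U$, fix $e$ in the relative interior $\operatorname{ri}\Phi$ and put

$$R_\Phi(\lambda)=\inf\{|x|+\ell(x,\lambda x)^+\mid x\in e+\Phi\}.\tag{1.7}$$

A change of $e$ alters $R_\Phi$ by at most a bounded factor.

**Theorem 2.** *Let $L$ be independent of $t$ and convex in $(x,v)$, and assume* (A) *and* (S). *The following are equivalent:*

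(i) *conclusions* (a), (b) *and* (c) *of Theorem 1 hold;*

(ii) *for some $t_0<t_1$, the function $F(t_0,t_1,\cdot,\cdot)$ satisfies $(G_r)$ for every finite $r$;*

(iii) *for each face $\Phi\ne U$ of $X$, the function $R_\Phi$ is rapid at both $+\infty$ and $-\infty$.*

*If $n=1$, then* (S) *follows from* (A), *and* (iii) *says that $R$ is rapid at both $+\infty$ and $-\infty$.*

**Theorem 3.** *For every $n$ and every weight $\omega$, there is a finite, continuously differentiable, convex Lagrangian $L(x,v)$ satisfying* (A) *such that $R(\lambda)\ge\omega(|\lambda|)$ for $|\lambda|\ge1$, and yet $F(0,T,\cdot,\cdot)\equiv-\infty$ for all large $T$.*

Thus a lower bound $R\ge\varphi$ for large $|\lambda|$ guarantees (a), for all Lagrangians satisfying (A) and all intervals, exactly when $\varphi$ is rapid at one end.

The closest earlier result is Theorem 2 of [7]. Related growth conditions are due to Olech [4] (see [7, Theorem 4(II)]), Rockafellar [8], and Rockafellar and Wolenski [9]. Some of these apply to nonconvex problems where (A) fails, but for autonomous convex $L$ they all imply (1.5). A natural relaxation is to bound $\min\{|w|:(p,w)\in E\}$ by a function of $|p|$ of Osgood type, as in Wintner's theorem on differential equations [10]. Section 4 shows that Theorem 1 contains this condition and also covers cases in which that minimum grows arbitrarily fast.

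There are precedents elsewhere for looking only at real eigenvalues. They govern the controllability of convex processes in the work of Aubin, Frankowska and Olech [1]. Lyubich's uniqueness theorem for linear evolution equations [3] uses the resolvent only along a real ray. The integral (1.6) is the one familiar from the theory of quasi-analytic classes [2].

## 2. Preliminary facts

Except in Lemma 3, this section uses only that $E$ is a convex set satisfying (A), with $\ell$ given by (1.4). The function $\ell$ is sublinear and lower semicontinuous.

An arc $x$ on $[0,T]$, not identically zero and with $\ell(x,\dot x)^+$ summable, is called *entering* if $x(0)=0$ and *leaving* if $x(T)=0$. Reversal of time replaces $E$ by $\{(-p,w)\mid(p,w)\in E\}$ and $\ell(x,v)$ by $\ell(x,-v)$. It exchanges the two kinds of arcs, and it exchanges $\lambda$ with $-\lambda$ in $R$ and $R_\Phi$.

**Lemma 1.** *There are increasing polytopes $P_j\subset E$ whose support functions $\ell_j(x,v)$ increase to $\ell$, and constants $C_s$ for $s=1,2,\dots$, such that*

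$$\ell_j(x,v)\ge s|v|-C_s|x|\quad\text{for all }j\ge j(s).\tag{2.1}$$

*In particular, $\ell(0,v)=+\infty$ for $v\neq0$.*

*Proof.* For each $s$, take finitely many $p$ whose convex hull contains the ball of radius $s$, together with corresponding $w$ from (A). Include all these pairs in a sequence dense in $E$, and let $P_j$ be the convex hull of its first $j$ terms. ∎

The next lemma is a form of the duality between primal and dual arcs developed in [6].

**Lemma 2.** *If there is no entering arc, then for every $T>0$ and $p_1\in R^n$ there are an index $j$ and a Lipschitz arc $p$ on $[0,T]$ with $p(T)=p_1$ and $(p,\dot p)\in P_j$ a.e. If there is no leaving arc, the same holds with $p(0)$ prescribed.*

*Proof.* By reversal of time, it is enough to prove the first assertion. Suppose it fails. In $L^2\times L^2$, the weakly compact convex set of functions $(p,w)$ with values in $P_j$ is then disjoint from the closed affine set defined by $p(t)=p_1-\int_t^Tw$. Separate the two sets strictly by a functional $\int(w\cdot\xi+p\cdot v)$, and put $x_j(t)=\int_0^tv$.

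On the affine set, this functional equals $p_1\cdot x_j(T)+\int w\cdot(\xi-x_j)$, with $w$ arbitrary. Hence $\xi=x_j$, and

$$\int_0^T\ell_j(x_j,\dot x_j)\,dt<p_1\cdot x_j(T).$$

It follows that $x_j\not\equiv0$, so we may normalize $\max|x_j|=1$. For a measurable set $B$ and $j\ge\max\{j(1),j(s)\}$, inequality (2.1) gives

$$s\int_B|\dot x_j|\,dt\le|p_1|+C_1T+C_s|B|.$$

The functions $\dot x_j$ are therefore equi-integrable. Along a subsequence, $x_j\to x$ uniformly and $\dot x_j\to\dot x$ weakly in $L^1$, with $x(0)=0$ and $\max|x|=1$.

For fixed $i$, the integral of $\ell_i$ is a continuous convex functional on $L^1\times L^1$, and $\ell_i\le\ell_j$ for $j\ge i$. Thus $\int\ell_i(x,\dot x)\le|p_1|$. Monotone convergence shows that $x$ is entering, a contradiction. ∎

**Lemma 3.** *Let $E$ be defined by (1.3), and assume* (A). *If there is no entering arc, or no leaving arc, then* (a) *and* (b) *hold. If there are neither, then* (c) *holds too.*

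*Proof.* Let $p$ be an arc supplied by Lemma 2. Taking the largest of the functions $\beta$ belonging to the vertices of $P_j$, we get a summable $\beta$ with

$$L(t,x,v)\ge p(t)\cdot v+\dot p(t)\cdot x-\beta(t)\quad\text{for a.e. }t\text{ and all }(x,v).\tag{2.2}$$

Theorem 3 of [7] asserts (a) and (b) provided that $H_0$ satisfies the boundedness condition and some arc $p$ on $[a,b]$ has $\sup_x\{H(t,x,p(t))+\dot p(t)\cdot x\}<+\infty$ a.e. Both requirements are met.

For (c), fix $t_0<t_1$. Let $D$ be the convex set of pairs $(p_0,p_1)$ such that $p_1\cdot c_1-p_0\cdot c_0-F(t_0,t_1,c_0,c_1)$ is bounded above in $(c_0,c_1)$. Integration of (2.2) shows that $D$ projects onto each factor $R^n$. So do $\operatorname{ri}D$ and the subspace $S$ parallel to $D$.

As in [7], choose a simplex containing the ball of radius $r$, with vertices $p^i$, and an affine map $p\mapsto Ap+b_1$ with $(p^i,Ap^i+b_1)\in\operatorname{ri}D$. The graph of $A$ lies in $S$.

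We can arrange that $A$ is nonsingular. The spaces $N=\{p\mid(p,0)\in S\}$ and $N'=\{p\mid(0,p)\in S\}$ have equal dimensions, and $S$ induces an isomorphism $R^n/N\to R^n/N'$. Hence $S$ contains the graph of some nonsingular $B$. For small $\epsilon>0$, the matrix $(1-\epsilon)A+\epsilon B$ is nonsingular and can replace $A$.

By convexity, there is now an $\alpha$ such that

$$F(t_0,t_1,c_0,c_1)\ge\sup_{|p|\le r}\{(Ap+b_1)\cdot c_1-p\cdot c_0\}-\alpha=r|c_0-A^{\mathsf T}c_1|+b_1\cdot c_1-\alpha .$$

The other estimate in (1.2) follows by symmetry. ∎

The last lemma is the central point. Its hypothesis gives at once the bound $\|p\|_\tau\le Ce^{\lambda\tau}$. In finite dimensions, this bound improves to a weight.

**Lemma 4.** *Let $W$ be a vector space of finite dimension $d\ge1$. Let $\|\cdot\|_t^2$, for $0\le t\le\tau$, be quadratic forms on $W$ that are continuous and nondecreasing in $t$, with $\|\cdot\|_0=0$ and $\|\cdot\|_\tau$ a norm. Given $C\ge1$, there is a weight $\omega$ such that $\|p\|_\tau\le\omega(\lambda)$ whenever $p\in W$ and $\lambda>0$ satisfy*

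$$1+\|p\|_t\le Ce^{\lambda(t-s)}(1+\|p\|_s)\quad\text{for }0\le s\le t\le\tau.\tag{2.3}$$

*Proof.* Write $\|\cdot\|=\|\cdot\|_\tau$. Let $\sigma_1(t)\ge\dots\ge\sigma_d(t)$ be the square roots of the eigenvalues of $\|\cdot\|_t^2$ relative to $\|\cdot\|^2$. Each $\sigma_i$ is continuous and nondecreasing, and it runs from $0$ to $1$.

Put $\eta=1/(2d+2)$. Let $p$ satisfy (2.3), with $N=\|p\|$ so large that $N^{-1}\le N^{-\eta}/2$. The set

$$J=\bigcup_{i=1}^d\{t\mid N^{-1}<\sigma_i(t)<N^{-\eta}\}$$

has at most $d$ components. Its complement in $[0,\tau]$ consists of at most $d+1$ closed intervals, possibly points.

Let $[s,t]$ be one of these closed intervals. By continuity, there is an $m$ such that, throughout $[s,t]$, the first $m$ of the $\sigma_i$ are at least $N^{-\eta}$ and the others are at most $N^{-1}$. Let $W'$ be spanned by the first $m$ eigenvectors at time $s$, and $W''$ by the last $d-m$ eigenvectors at time $t$. Then

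$$\|p'\|_s\ge N^{-\eta}\|p'\|\ \text{ on }W',\qquad \|p''\|_s\le\|p''\|_t\le N^{-1}\|p''\|\ \text{ on }W''.$$

These spaces meet only in $0$, so we can write $p=p'+p''$. Since $\|p''\|\le N+\|p'\|$, we have

$$N^{-\eta}\|p'\|\le\|p\|_s+1+N^{-1}\|p'\|,$$

and hence $\|p'\|\le2N^\eta(1+\|p\|_s)$. Also $\|p\|_t\le\|p'\|+N^{-1}\|p''\|\le2\|p'\|+1$. Therefore

$$1+\|p\|_t\le6N^\eta(1+\|p\|_s),\tag{2.4}$$

however long the interval $[s,t]$ may be.

Use (2.3) on the components of $J$, and (2.4) on those of its complement. Multiplying the estimates gives

$$1+N\le C^d\,6^{d+1}N^{1/2}e^{\lambda|J|}.$$

Consequently there is a $k_0$, independent of $p$ and $\lambda$, such that

$$\log N\le4\lambda|J|\quad\text{whenever }\log N\ge2^{k_0}.\tag{2.5}$$

If $2^k\le\log N<2^{k+1}$, then $J$ is contained in

$$J_k=\bigcup_{i=1}^d\{t\mid \eta2^k<-\log\sigma_i(t)<2^{k+1}\}.$$

Each $t$ belongs to at most $d(1+\log_2(2/\eta))$ of the sets $J_k$. Hence $\sum_k|J_k|<+\infty$. Put $\lambda_k=2^{k-2}/|J_k|$, so that $\lambda_k\to+\infty$, and define

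$$\log\omega(\lambda)=2^{k_0}+\sum_{k\ge k_0,\ \lambda_k\le\lambda}2^{k+1}.$$

This is a weight, because

$$\int_1^\infty\frac{\log\omega(\lambda)}{\lambda^2}\,d\lambda\le2^{k_0}+\sum_{k\ge k_0}\frac{2^{k+1}}{\lambda_k}=2^{k_0}+8\sum_{k\ge k_0}|J_k| .$$

Finally, if $2^k\le\log\|p\|<2^{k+1}$ with $k\ge k_0$, then (2.5) gives $\lambda\ge\lambda_k$. Thus $\|p\|\le\omega(\lambda)$ in all cases. ∎

## 3. A theorem on entering arcs and the proofs of the main results

An entering arc need never have a radial velocity. The following theorem shows that positive combinations of its states and velocities nevertheless produce radial pairs of every large rate, at a controlled cost.

**Theorem 4.** *Let $E$ be a convex set satisfying* (A), *and suppose there is an entering arc. Then there is one with the following property. Let $K$ be the convex cone generated by its values, and let $W$ be their span. There is a weight $\omega$ such that, for all large $\lambda$ and every $e\in W$, one can find $z\in K$ and $v\in W$ with*

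$$v-\lambda z=e,\qquad |z|+\ell(z,v)^+\le\omega(\lambda)|e|.\tag{3.1}$$

*Moreover, $R$ is not rapid at $+\infty$.*

*Proof.* After a shift of time, we may suppose that the entering arc $x$ vanishes identically on no initial interval. The span of $x([0,t])$ is constant for small $t>0$. By restriction, we may therefore take $x$ to be defined on $[0,2\tau]$, with $x([0,\tau])$ already spanning $W$. Scale $x$ so that

$$h(t)=|x(t)|+\ell(x(t),\dot x(t))^+$$

has integral at most $1$. Call $t$ *regular* if $\dot x(t)$ exists and $h(t)<+\infty$.

We first estimate the vectors $p\in W$ that satisfy

$$p\cdot(\dot x(t)-\lambda x(t))\le h(t)\quad\text{a.e.},\tag{3.2}$$

where $\lambda\ge1$. Put $y=p\cdot x$, extended by $0$ to negative times, and let $\|p\|_t^2=\int_0^ty^2$. Below, $C$ denotes various constants independent of $p$ and $\lambda$. Integration of (3.2) gives

$$y(t)\le e^{\lambda(t-s)}(y(s)+1)\quad\text{for }s\le t\le2\tau.\tag{3.3}$$

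Since $\|\cdot\|_\tau$ is a norm on $W$, we have $|y(2\tau)|\le C\|p\|_\tau$. Apply (3.3) first with initial time $0$ and then with final time $2\tau$. This yields

$$-1-Ce^{-\lambda\tau}\|p\|_\tau\le y\le e^{\lambda\tau}\quad\text{on }[0,\tau].$$

For large $\lambda$, it follows that $\|p\|_\tau\le Ce^{\lambda\tau}$. Substituting this back, we get $y\ge-C$ on $[0,\tau]$.

Now let $0\le s\le r\le t\le\tau$. Use (3.3) with final time $r$, and average over the initial times in $[s-1/\lambda,s]$. The Schwarz inequality gives

$$y(r)\le e^{1+\lambda(r-s)}\big(\sqrt\lambda\,\|p\|_s+1\big).$$

Square the positive part, integrate over $r\in[s,t]$, and use $y\ge-C$ for the negative part. The result is (2.3). By Lemma 4, there is a weight $\omega_0$ such that (3.2) implies $|p|\le\omega_0(\lambda)$ for all large $\lambda$.

Consider the convex set

$$Z_\lambda=\{v-\lambda z\mid z\in K,\ v\in W,\ |z|+\ell(z,v)^+\le1\},$$

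which contains $0$. Every $p$ in its polar, taken in $W$, satisfies (3.2). Indeed, at a regular $t$ with $h(t)>0$ we may take $(z,v)=(x(t),\dot x(t))/h(t)$. If $h(t)=0$, then $x(t)=\dot x(t)=0$ by Lemma 1.

By the bipolar theorem, the closure of $Z_\lambda$ contains the ball in $W$ of radius $1/\omega_0(\lambda)$. Being convex, $Z_\lambda$ itself contains the open ball. This proves (3.1) with $\omega=2\omega_0$.

Next we show that $K\ne W$. Otherwise, the convex cone generated by the values of $x$ at regular times would be dense in $W$, and hence equal to $W$. Every $z\in W$ would then admit a $v$ with $\ell(z,v)<+\infty$. But if $\ell(z,v)$ and $\ell(-z,v')$ are both finite, then $v+v'=0$ by Lemma 1. So $v$ would be uniquely determined by $z$, and linear in $z$. The arc would solve a linear equation $\dot x=Ax$ with $x(0)=0$, which is impossible.

There is therefore a unit vector $q\in W$ that is nonnegative on $K$. Since $K$ spans $W$, there is a regular $t$ such that $(z_0,v_0)=(x(t),\dot x(t))$ has $q\cdot z_0>0$. Apply (3.1) to $e=\lambda z_0-v_0$. Then

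$$v_0+v=\lambda(z_0+z),\qquad|z_0+z|\ge q\cdot z_0 .$$

Sublinearity of $\ell$ now gives

$$R(\lambda)\le\frac{\ell(z_0,v_0)^++\omega(\lambda)|\lambda z_0-v_0|}{q\cdot z_0}\le C\lambda\,\omega(\lambda)$$

for all large $\lambda$. ∎

**Proof of Theorem 1.** By Theorem 4, rapidity of $R$ at $+\infty$ excludes entering arcs. By reversal of time, rapidity at $-\infty$ excludes leaving arcs. Apply Lemma 3. ∎

**Proof of the Corollary.** The convex set $\{\lambda p-w\mid(p,w)\in E\}$ has support function $x\mapsto\ell(-x,\lambda x)$. Hence $\rho(\lambda)=R(-\lambda)^+$, and there are no leaving arcs. Apply Lemma 2 on consecutive intervals of unit length. ∎

**Proof of Theorem 2.** We first establish, under (A) and (S), the following equivalence:

$$\text{there is an entering arc}\iff R_\Phi\text{ is not rapid at }+\infty\text{ for some face }\Phi\ne U.\tag{3.4}$$

We may assume $\mu=0$. Indeed, replacing $E$ by $\{(p,w+\mu p)\mid(p,w)\in E\}$ changes $\ell(x,v)$ into $\ell(x,v+\mu x)$. This translates each $R_\Phi$ and multiplies entering arcs by $e^{-\mu t}$.

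Suppose there is an entering arc, and choose $x$, $K$ and $\omega$ as in Theorem 4. Since $X$ is closed, $K\subset X$. Fix $e\in\operatorname{ri}K$, and let $\Phi$ be the face of $X$ having $e$ in its relative interior. Then $K\subset\Phi$ [5, Theorems 18.1 and 18.2]. If $\Phi=U$, we would have

$$\ell(0,\dot x)\le\ell(x,\dot x)+\ell(-x,0)<+\infty\quad\text{a.e.},$$

and so $x\equiv0$. Thus $\Phi\ne U$.

Apply (3.1) to the vector $\lambda e$. We obtain $z\in\Phi$ and $v=\lambda(z+e)$, and (S) gives $\ell(z+e,v)\le\ell(z,v)+C|e|$. Hence

$$R_\Phi(\lambda)\le(\lambda\omega(\lambda)+1+C)|e|$$

for large $\lambda$, as required.

Conversely, suppose $\Phi\ne U$ and $R_\Phi$ is not rapid at $+\infty$. For all large $k$, there are points $x_k\in e+\Phi$ and nondecreasing numbers $r_k\ge1$ such that

$$|x_k|+\ell(x_k,2^kx_k)^+\le r_k,\qquad\sum_k2^{-k}\log r_k<+\infty .$$

Write $z\succeq z'$ for $z-z'\in X$. Since $e\in\operatorname{ri}\Phi$, there is a $\kappa\ge1$ with $\kappa r_ke\succeq x_k\succeq e$ for all $k$. Put

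$$\epsilon_k=\frac{2^{-k}}{r_k},\qquad\delta_k=\frac{\epsilon_{k+1}}{2\kappa r_k}\le\frac{\epsilon_k}2,\qquad\tau_k=2^{-k}\log\frac{\epsilon_k}{\delta_k}=2^{-k}\log(4\kappa r_{k+1}).$$

The $\tau_k$ are summable. Let $s_k=\sum_{j\ge k}\tau_j$. On $[s_{k+1},s_k]$, define

$$m(t)=\delta_k\exp\big(2^k(t-s_{k+1})\big),\qquad\dot x(t)=2^km(t)x_k .$$

Here $m$ increases from $\delta_k$ to $\epsilon_k$, and the integral of $|\dot x|$ over this interval is at most $2^{-k}$. Thus $x(t)=\int_0^t\dot x$ is an arc. It satisfies

$$x(s_{k+1})=\sum_{j>k}(\epsilon_j-\delta_j)x_j\succeq\tfrac12\epsilon_{k+1}e\succeq\delta_kx_k .\tag{3.5}$$

On $[s_{k+1},s_k]$, the difference $x(t)-m(t)x_k$ equals the constant $z_k=x(s_{k+1})-\delta_kx_k$. By (3.5) we have $z_k\in X$, and the $z_k$ are bounded. Hence

$$\ell(x,\dot x)\le m(t)\,\ell(x_k,2^kx_k)+\ell(z_k,0)\le1+C|z_k|$$

is bounded above. Since $\Phi\neq U$, we have $e\notin-X$, so (3.5) also shows that $x(s_{k+1})\ne0$. The arc is entering, and (3.4) is proved.

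By (3.4) and reversal of time, (iii) means that there are neither entering nor leaving arcs. Lemma 3 therefore gives (iii) $\Rightarrow$ (i), and (i) $\Rightarrow$ (ii) is immediate.

Suppose (iii) fails, say through the existence of an entering arc. Translating and restricting this arc, and extending it by $0$ to the left, we obtain an arc $u$ on $[t_0,t_1]$ with

$$u(t_0)=0,\qquad u(t_1)\ne0,\qquad\int\ell(u,\dot u)<+\infty .$$

Let $\bar x$ be an arc of finite cost. In the present case $\ell$ is the recession function of $L$ [5, Theorem 13.3]. Hence, for $s>0$,

$$F\big(t_0,t_1,\bar x(t_0),\bar x(t_1)+su(t_1)\big)\le\int L(\bar x,\dot{\bar x})\,dt+s\int\ell(u,\dot u)\,dt.\tag{3.6}$$

This contradicts $(G_r)$ as soon as $r|u(t_1)|>\int\ell(u,\dot u)$. Leaving arcs are treated symmetrically. Thus (ii) implies (iii).

Finally, let $n=1$. If $X=\{0\}$, then $R\equiv+\infty$. If $X$ is the whole line, Lemma 1 gives a $\mu$ such that $\ell(x,v)$ is finite exactly when $v=\mu x$, so $R(\lambda)=+\infty$ for $\lambda\ne\mu$. In both cases (S) holds and (iii) is vacuous. If $X$ is a half-line, (S) follows from homogeneity, and $R_X=1+R^+$ for the choice $|e|=1$. ∎

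For a finite convex function $\theta$ on the line with $\theta(s)/|s|\to+\infty$, write

$$\hat\theta(\xi,\nu)=\xi\,\theta(\nu/\xi)\ \text{ if }\xi>0,\qquad\hat\theta(0,0)=0,\qquad\hat\theta=+\infty\ \text{ otherwise}.$$

This is the support function of $\{(w,p)\mid w+\theta^*(p)\le0\}$, and the conjugate $\theta^*$ is finite.

**Proof of Theorem 3.** Let

$$\theta(\lambda)=-1+2\int_0^{2|\lambda|}(\omega(s)+s)\,ds .$$

This function is even, convex and superlinear, with $\theta(0)=-1$. It majorizes $\omega(|\lambda|)$ for $|\lambda|\ge1$, and it is rapid at neither end.

Put $\ell(x,v)=\hat\theta(x_1,v_1)$ when all the other coordinates of $x$ and $v$ vanish, and $\ell=+\infty$ otherwise. Let $L$ be the infimal convolution of $\ell$ with $\frac12(|x|^2+|v|^2)$. Then $L$ is finite, convex and continuously differentiable. Its conjugate has the same domain as the conjugate of $\ell$. Hence (A) holds, $\ell$ is the function in (1.4), and $R=\theta$. Moreover, (S) holds with $\mu=0$.

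By (3.4), there is an entering arc on some interval $[0,\delta]$ that ends at a point $(\xi,0,\dots,0)$ with $\xi>0$. Let $I$ be the integral of $\ell$ along it. For $T>2\delta$, follow this arc, remain at its endpoint for the time $T-2\delta$, and then retrace it. The resulting arc $u$ has $u(0)=u(T)=0$ and

$$\int_0^T\ell(u,\dot u)\,dt=2I-(T-2\delta)\xi ,$$

which is negative for large $T$. Apply (3.6) with $\bar x$ the segment joining any two given endpoints, and let $s\to+\infty$. ∎

## 4. Examples and limits of the test

In the examples given by an explicit formula, $L$ is sublinear and lower semicontinuous in $(x,v)$. In the autonomous ones, therefore, $\ell=L$.

**Example 1 (bounds of Osgood type).** Suppose that (A) holds with $|w|\le g(|p|)$, where $g$ is positive and nondecreasing and $\int^\infty ds/g(s)=+\infty$. Then $R(\pm\lambda)\ge\lambda s-g(s)$ for all $\lambda,s>0$.

Assume that $R$ were majorized at one end by a weight $\omega$, which we may take to be unbounded. Then $g(s)\ge2^{k-1}s$ for $s\ge\omega(2^k)$ and all large $k$. A tail of $\int ds/g$ would be at most $\sum2^{1-k}\log\omega(2^{k+1})<+\infty$, a contradiction. So $R$ is rapid at both ends.

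Conversely, the radial test implies no bound of this kind. Let $n=2$, and let $L=\hat\theta(x_2,v_1)$ under the constraint $v_2=0$. Then $R(\lambda)=+\infty$ for all $\lambda\neq0$. But $(p,w)\in E$ requires $w_2\le-\theta^*(p_1)$, and $\theta^*$ can grow as fast as we please.

**Example 2 (derivatives of higher order).** Consider the integral $\int\hat\theta(u,u^{(n)})\,dt$, where $\theta$ is even and $\log\theta(s)\sim|s|^\gamma$ with $\gamma>0$. In first-order form, $L=\hat\theta(x_1,v_n)$ under the constraints $v_i=x_{i+1}$ for $i<n$. The radial pairs come from the exponentials $u=e^{\lambda t}$, and

$$R(\lambda)=\theta(\lambda^n)\big/\,|(1,\lambda,\dots,\lambda^{n-1})| .$$

Theorem 1 therefore gives (a), (b) and (c) when $\gamma\ge1/n$. Here $\theta^*(p)$ has order $|p|(\log|p|)^{1/\gamma}$, so a bound of Osgood type would require $\gamma\ge1$.

The exponent $1/n$ is exact. If $\gamma<1/n$, choose $\sigma>\gamma n(\sigma+1)$. Then $u=\exp(-t^{-\sigma})$ defines an entering arc, and (c) fails by (3.6).

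**Example 3 (the role of the faces).** Define $\lambda_1=2$ and $\lambda_{k+1}=2+\sum_{j\le k}e^{\lambda_j}$. For $i=1,2$, put

$$\theta_i(\lambda)=\lambda^2+\sum_{k\equiv i\ (\mathrm{mod}\ 2)}e^{\lambda_k}(|\lambda|-\lambda_k+1)^+ .$$

Both functions are rapid at both ends, but $\min\{\theta_1,\theta_2\}\le2\lambda^2$. For $L=\hat\theta_1(x_1,v_1)+\hat\theta_2(x_2,v_2)$, the function $R$ is therefore rapid at neither end. On the other hand, each $R_\Phi$ majorizes a positive multiple of $\theta_1$ or $\theta_2$, so Theorem 2 applies. The hypothesis of Theorem 1 is thus not necessary when $n\ge2$.

**Example 4 (hypothesis (S) cannot be omitted).** Let $n=2$. Put $L=v_2^2/x_1$ when $x_1>0$, $v_1=x_2$ and $x_1v_2\ge x_2^2$. Put $L(0,0)=0$, and $L=+\infty$ elsewhere. Then (A) holds, and $R_X$ grows only polynomially.

Along an arc of finite cost, however, $\log x_1$ is convex on each interval where $x_1>0$. Hence $x_1$ cannot tend to $0$ at an end of such an interval. There are no entering or leaving arcs, so (i) of Theorem 2 holds by Lemma 3, although (iii) fails.

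**Example 5 (the test cannot be applied at each instant separately).** Let $e_1(t)=(\cos t,\sin t)$ and $e_2(t)=(-\sin t,\cos t)$. With $\theta(s)=s^2$, let $L=\hat\theta(e_2\cdot x,\,e_1\cdot v)$ under the constraint $e_2\cdot v=0$. Then $H_0$ satisfies the boundedness condition. At each fixed $t$, we have $L(t,x,\lambda x)=+\infty$ whenever $\lambda x\ne0$.

Nevertheless, the arc $x(t)=-4t^3e_1(t)+t^4e_2(t)$ starts at $0$, and its integrand is $(12+t^2)^2$. By homogeneity, $(G_r)$ fails on $[0,T]$ for large $r$. So the requirement in (A) that $w$ be independent of $t$ cannot simply be dropped, even for a smoothly rotating Lagrangian.

**Remarks.** Conclusion (c) of Theorem 1 cannot be strengthened to $(G_\infty)$. For $n=1$ and $L=\hat\theta$ with $\theta=\cosh$, the function $R$ is rapid at both ends. Yet $F(t_0,t_1,\cdot,\cdot)$ is finite and positively homogeneous on the open positive quadrant, which is incompatible with $(G_\infty)$.

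Theorem 2 of [7] does give $(G_\infty)$, and it allows minorants whose linear parts vary with $t$. It is therefore not superseded in those two respects. Our Theorem 2 characterizes growth together with existence; we do not give a necessary and sufficient condition for existence alone.
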